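# Power Envelopes for Two-Sample Poisson Scan Tests with Sharp Lower Bounds on the Control Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests that compare a case Poisson process with a control process and keep level $\alpha<1/2$ under every baseline intensity. The alternative is one cluster of known baseline mass $\omega\to0$ at an unknown location. Let $n_0$ and $n_1$ be the expected control and case sample sizes without the cluster, and let $L=\log(1/\omega)$. For $n_1\omega\gg L^3$ and signals of the order of the known-baseline detection boundary, we find the limiting maximin power of rank tests and of permutation tests.

Suppose that an oracle who knows the baseline has limiting power strictly between $\alpha$ and $1$. The class of rank tests, which contains the permutation scan of Duwage and Wu, can match the oracle if and only if $n_0\gg n_1\sqrt L$. The class of all valid tests can match it if and only if $n_0\gg n_1/L$. On sufficiently smooth baselines, an explicit permutation scan does so without knowing the baseline. When $n_0L/n_1\to\gamma\in(0,\infty)$, permutation tests are asymptotically optimal among all valid tests if and only if $\gamma\ge2z_\alpha^2$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

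## 1 Introduction

A scan test declares a cluster when some window holds more events than the baseline can explain. Such tests are standard in disease surveillance and genomics (Kulldorff 1997; Glaz et al. 2001). In the detection of copy number variation, the baseline read intensity is nonhomogeneous and unknown. A tumor (case) sample is therefore compared with a normal (control) sample, and both are modeled as Poisson processes (Shen and Zhang 2012).

Duwage and Wu (2026) transform the case reads by the empirical distribution function of the control reads and scan the result with a window of length $\omega$. They calibrate the maximum by an extreme-value fit or by permutation. Their limit theorem concerns the oracle transformation, which uses the true baseline, and they leave the effect of estimating it open. We ask the corresponding question about power, for all tests at once. How large must the control sample be before a test that is valid under every baseline can be as powerful as the oracle?

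The known-baseline problem is well understood. Rivera and Walther (2013) give optimal detection results for intensities and densities. In Gaussian models, limiting powers of the form $\alpha+(1-\alpha)\Phi(t)$ appear in Ingster and Suslina (2003) and, for the scan, in Sharpnack and Arias-Castro (2016). Our oracle formula is the Poisson version of these results and serves only as a benchmark. Arias-Castro et al. (2018) show that permutation costs nothing to first order for a single sequence that is i.i.d. under the null.

For labeled points, the closest results are the sharp minimax theorems of Walther (2010) and Rohde (2011). Both are first-order results in which the distribution of the pooled locations is held fixed, and Rohde assumes $n_0\asymp n_1$. Holding that distribution fixed forces the control intensity to dip wherever the case intensity rises. An amplification causes no such dip, so the pooled sample carries information about its location. Screening with pooled data is an established idea in multiple testing (Bourgon et al. 2010; Liu 2014; Cai et al. 2019), and our construction uses it. The power theory of permutation tests goes back to Lehmann and Stein (1949) and Hoeffding (1952).

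We work with one cluster of known baseline mass $\omega$, assume $n_1\omega\gg L^3$, and obtain exact limiting power envelopes for rank tests and permutation tests. At the oracle's detection boundary, our results have three consequences.

1. No test based on the empirical time transformation matches the oracle unless $n_0\gg n_1\sqrt L$, however it is calibrated to level $\alpha$.
2. On sufficiently smooth baselines, a smoothed pooled transformation lowers this requirement to $n_0\gg n_1/L$ and keeps the level exact under every baseline. No valid test lowers it further.
3. If $n_0L/n_1\to\gamma\in(0,\infty)$, permutation calibration is optimal exactly when $\gamma\ge2z_\alpha^2$. Below this value we construct a valid test, tuned to the baseline and the signal, that beats every permutation test.

To our knowledge, the permutation envelope and these thresholds are new. Section 2 contains the model, the results and their proofs. Section 3 evaluates the limits numerically, and Section 4 discusses their scope.

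## 2 Methodology

### 2.1 Problem formulation

Let $X$ (control) and $Y$ (case) be independent Poisson processes on $[0,1]$ with integrable intensities $\lambda_0$ and $\lambda_1$. Write $Y(W)$ for the number of case points in $W$. Put $N_1=Y([0,1])$, and let $Z=X+Y$ be the pooled process. The null hypothesis is
$$H_0:\ \lambda_1=\rho\lambda_0\quad\text{for some }\rho>0 .$$
Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Tests may be randomized. A *relabeling* $Y^*$ is a uniformly chosen set of $N_1$ points of $Z$, with the other points treated as controls.

**Definition 1.** A test is *valid* if its rejection probability is at most $\alpha$ under every law in $H_0$. It is a *permutation test* if, for every data set, its rejection probability averaged over relabelings is at most $\alpha$. It is a *rank test* if it is valid and depends on the data only through the left-to-right sequence of labels.

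Permutation tests are valid. The transformed observations $\widehat F_X(Y_j)$ of Duwage and Wu are functions of the label sequence, so every valid test based on them is a rank test.

Let $f$ be a positive continuous density with distribution function $F$, and let $I$ be an interval with $\int_If=\omega$. The alternative $P_{f,I}$ is
$$\lambda_0=n_0f,\qquad\lambda_1=n_1f\,(1+\varepsilon\mathbf 1_I),\qquad\varepsilon>0 .$$
Put $n=n_0+n_1$, $p=n_1/n$, $q=n_0/n$ and $\mu=n_1\omega$. Define
$$h=\varepsilon\sqrt\mu,\qquad d=h\sqrt q,\qquad t=h-\sqrt{2L}.$$
Thus $h$ is the standardized signal against a known baseline, and $d$ is the standardized two-sample signal at a known location. All limits are taken along a sequence of parameters satisfying
$$\omega\to0,\qquad L^3/\mu\to0,\qquad h\asymp\sqrt L. \tag{A}$$
The first two conditions follow from the assumptions of Theorem 1 of Duwage and Wu. Nothing is assumed about $n_0>0$. Note that (A) implies $\varepsilon L\to0$.

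Under $P_{f,I}$, the process $Z$ has intensity $nf(1+p\varepsilon\mathbf 1_I)$. Given $Z$, the labels are independent. The case probability is $p$ outside $I$, and inside $I$ it is
$$p'=p+\frac{pq\varepsilon}{1+p\varepsilon}.$$
Let $Q_{f,I}$ be the law with the same pooled intensity and case probability $p$ everywhere. This law belongs to $H_0$.

**Definition 2.** The *power envelope* of a class $\mathcal C$ of tests is $\sup_{\varphi\in\mathcal C}\inf_IE_{f,I}\varphi$. We write $\Pi_{\rm valid}$, $\Pi_{\rm perm}$ and $\Pi_{\rm rank}$ for the three classes above. We write $\Pi_{\rm or}$ for the oracle class, whose tests need level $\alpha$ only at $(\lambda_0,\lambda_1)=(n_0f,n_1f)$.

The tests in this definition may be tuned to $f$ and to all parameters except $I$. The time change $F$ shows that the envelopes do not depend on $f$. To treat unknown baselines, fix $\beta\in(0,1]$ and $C_0>0$, and let $\mathcal F_\beta$ be the set of densities with
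$$|\log f(x)-\log f(y)|\le C_0|x-y|^\beta .$$

In proofs we pass to subsequences, so that $t\to t_0\in[-\infty,\infty]$ and $d\to d_0\in[0,\infty]$. The abbreviation "w.h.p." means with probability tending to one, jointly over the data and all randomization.

### 2.2 Upper bounds on power

Regard $(X,Y)$ as one Poisson process $N$ on two copies of $[0,1]$. If its intensity measure $\nu$ is replaced by $(1+g)\nu$, the likelihood ratio $\Lambda$ satisfies
$$\log\Lambda=\int\log(1+g)\,dN-\int g\,d\nu,\qquad E_\nu\Lambda^2=\exp\int g^2\,d\nu. \tag{1}$$
For $P_{f,I}$ relative to $Q_{f,I}$, the function $g$ vanishes outside $I$. On $I$ it equals $q\varepsilon/(1+p\varepsilon)$ for cases and $-p\varepsilon/(1+p\varepsilon)$ for controls. Hence
$$E_{Q_{f,I}}\left(\frac{dP_{f,I}}{dQ_{f,I}}\right)^2=\exp\left(\frac{d^2}{1+p\varepsilon}\right)\le e^{d^2}. \tag{2}$$

Put
$$\Psi(x)=\alpha+(1-\alpha)\Phi(x-\sqrt{2L}),\qquad\bar\Lambda=\exp(L-L^{1/4}).$$
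The first lemma is a form of the truncated second-moment method (Ingster and Suslina 2003).

**Lemma 1.** *Let $P_0$ have constant intensities and intensity measure $\nu$. For $j=1,\dots,m$, where $m\ge1/(2\omega)$, let $P_j$ have intensity measure $(1+g_j)\nu$, and put $\Lambda_j=dP_j/dP_0$. Assume that the $g_j$ are translates with disjoint supports, that $\sup|g_1|=O(\varepsilon)$, and that $s^2:=\int g_1^2\,d\nu=O(L)$.*

*(i) $P_j(\Lambda_j>\bar\Lambda)=\Phi(s-\sqrt{2L})+o(1)$.*

*(ii) Let $V_j$ be events such that the pairs $(\Lambda_j,\mathbf 1_{V_j})$ are i.i.d. under $P_0$ and $E_0(\Lambda_1^2;V_1^c)=O(\bar\Lambda)$. Then, uniformly over tests,*
$$\frac1m\sum_jE_j(\varphi;V_j^c)=P_1(V_1^c)\,E_0\varphi+o(1).$$

*(iii) If $E_0\varphi\le\alpha$, then $m^{-1}\sum_jE_j\varphi\le\Psi(s)+o(1)$.*

*Proof.* By (1), under $P_j$ the variable $\log\Lambda_j$ has mean $s^2/2+O(\varepsilon s^2)$, variance $s^2+O(\varepsilon s^2)$ and jumps of size $O(\varepsilon)$. Here $\varepsilon s^2\to0$. If $s$ is bounded, both sides of (i) tend to zero, the left side by Chebyshev's inequality. If $s\to\infty$, the central limit theorem gives the value
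$$\Phi\left(\frac{s^2/2-L+L^{1/4}}{s}\right)+o(1).$$
Along any subsequence on which $s-\sqrt{2L}$ has a limit in $[-\infty,\infty]$, this argument of $\Phi$ has the same limit. This proves (i).

Under $P_0$, the average $m^{-1}\sum_j\Lambda_j\mathbf 1_{V_j^c}$ has mean $P_1(V_1^c)$ and variance $O(\bar\Lambda/m)=o(1)$. Multiplying it by $\varphi$ and taking expectations gives (ii). For (iii), take $V_j=\{\Lambda_j>\bar\Lambda\}$ and bound $\varphi$ by one on $V_j$. ∎

Define
$$\psi(d)=\begin{cases}2\Phi(d/2)-1,&d\le2z_\alpha,\\ \Phi(d-z_\alpha)-\alpha,&d\ge2z_\alpha.\end{cases}$$
This function is continuous, and $\psi(d)<1-\alpha$ for finite $d$.

**Lemma 2.** *Under (A), the following bounds hold.*

*(a) $\Pi_{\rm or}\le\Psi(h)+o(1)$.*

*(b) $\Pi_{\rm rank}\le\Psi(d)+o(1)$. If $n_1\omega^{2\beta+1}\ge L^4$, then every valid test satisfies $\inf_{f\in\mathcal F_\beta}\inf_IE_{f,I}\varphi\le\Psi(d)+o(1)$.*

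*(c) $\Pi_{\rm perm}\le\alpha+\Phi(t)\{\Phi(d-z_\alpha)-\alpha\}+o(1)$.*

*(d) $\Pi_{\rm valid}\le\alpha+\Phi(t)\psi(d)+o(1)$.*

*Proof.* (a) Take $f\equiv1$ and $m=\lfloor1/\omega\rfloor$ disjoint intervals $I_j$ of length $\omega$. Lemma 1(iii) applies with $s=h$.

(b) As in Rohde (2011), we let the baseline dip under the cluster. Let $I_j$ have length $\omega'$. Let $k_j$ equal one on $I_j$ and decrease linearly to zero over a distance $\omega/L$ on each side. Put
$$f_j=\frac{c}{1+p\varepsilon k_j},$$
where $c$ is the normalizing constant. By continuity we can choose $\omega'=\omega(1+O(\varepsilon))$ so that $\int_{I_j}f_j=\omega$. There is room for $m\ge1/(2\omega)$ translates $k_j$ with disjoint supports.

Apply Lemma 1 to $P_j=P_{f_j,I_j}$ and to the null law with constant intensities $cn_0$ and $cn_1$. The interval $I_j$ contributes $d^2/(1+p\varepsilon)$ to $s^2$. The two ramps contribute at most $2cn(\omega/L)p^2\varepsilon^2=O(1)$. Thus $s^2=d^2+O(1)$, and every valid test satisfies
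$$\min_jE_{f_j,I_j}\varphi\le\Psi(s)+o(1)=\Psi(d)+o(1).$$
The label sequence has the same law under $P_{f_j,I_j}$ as under $P_{1,F_j(I_j)}$, which proves the first claim. The $\beta$-Hölder constant of $\log f_j$ is at most $\varepsilon(L/\omega)^\beta$, and its square is $O(L^3/(n_1\omega^{2\beta+1}))$. Under the stated condition, $f_j$ therefore belongs to $\mathcal F_\beta$ eventually. This proves the second claim.

(c), (d) If $d_0=\infty$, both bounds follow from (a). If $d_0=0$, then (2) shows that $P_{f,I}$ and $Q_{f,I}$ merge in total variation, so valid tests have power at most $\alpha+o(1)$.

Let $0<d_0<\infty$, so that $qh=d^2/h\to0$. Use $P_0$, $P_j$ and $I_j$ from (a), and set
$$Q_j=Q_{1,I_j},\qquad R_j=\frac{dQ_j}{dP_0},\qquad K_j=\frac{dP_j}{dQ_j},\qquad V_j=\{R_j>\bar\Lambda\}.$$
The event $V_j$ depends only on $Z(I_j)$. Lemma 1(i), applied to the $Q_j$ with $s=h\sqrt p=h-o(1)$, gives
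$$v:=Q_j(V_j)=P_j(V_j)=\Phi(t)+o(1).$$
By (2), $E_0(R_j^2K_j^2;V_j^c)\le\bar\Lambda e^{d^2}$. Hence Lemma 1(ii) applies with these events to both the $P_j$ and the $Q_j$.

Under $Q_j$ and given $Z$, the variable $\log K_j$ is a sum of $Z(I_j)$ i.i.d. terms of size $O(\varepsilon)$. Each term has mean $-\frac12pq\varepsilon^2(1+O(\varepsilon))$ and variance $pq\varepsilon^2(1+O(\varepsilon))$. Since $Z(I_j)/(n\omega)\to1$ in probability, the conditional law of $\log K_j$ tends to $N(-d_0^2/2,d_0^2)$ in probability. Fix a real $z$ and put $\kappa=\exp(d_0z-d_0^2/2)$. Then, in probability,
$$E_{Q_j}\{(K_j-\kappa)_+\mid Z\}=1-E_{Q_j}\{K_j\wedge\kappa\mid Z\}\to\Phi(d_0-z)-\kappa\Phi(-z).$$

For a valid test, put $a=E_0\varphi\le\alpha$ and $b=m^{-1}\sum_jE_{Q_j}(\varphi;V_j)$. On $V_j$ we use $\varphi K_j\le\kappa\varphi+(K_j-\kappa)_+$, and on $V_j^c$ we use Lemma 1(ii). This gives
$$\frac1m\sum_jE_j\varphi\le(1-v)a+\kappa b+v\{\Phi(d_0-z)-\kappa\Phi(-z)\}+o(1). \tag{3}$$

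A permutation test has $E_{Q_j}(\varphi\mid Z)\le\alpha$, so $b\le\alpha v$. Taking $z=z_\alpha$ in (3) proves (c).

For a general valid test, validity under the $Q_j$ and Lemma 1(ii) give $(1-v)a+b\le\alpha+o(1)$. If $\kappa\le1$, it follows that
$$(1-v)a+\kappa b=(1-\kappa)(1-v)a+\kappa\{(1-v)a+b\}\le(1-v)\alpha+\kappa v\alpha+o(1).$$
The choice $z=\min(z_\alpha,d_0/2)$ has $\kappa\le1$, and substitution in (3) proves (d). ∎

### 2.3 A permutation test with a pooled time transformation

Let $\widehat F_Z$ be the distribution function of the histogram $\hat f_Z$ of the pooled sample with $\lceil1/(\omega L^4)\rceil$ equal bins. If $Z$ is empty, let $\widehat F_Z$ be the identity. Put $\zeta=\sqrt{2L}+L^{-1/4}$ and define
$$S=\sup_{0\le u\le1-\omega}\#\{j:\widehat F_Z(Y_j)\in(u,u+\omega]\},\qquad T=\max\{S,\ N_1\omega+\zeta\sqrt{N_1\omega}\}.$$
Let $T^*$ be the value of $T$ after a relabeling, and let $P^*$ denote probability given the data. With an independent $U\sim\mathrm{Unif}(0,1)$, put
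$$\widehat P=P^*(T^*>T)+U\,P^*(T^*=T). \tag{4}$$
The *pooled scan test* rejects when $\widehat P\le\alpha$. It uses only the data, $\omega$ and $\alpha$. Under every null law, $\widehat P$ is uniform given $(Z,N_1)$, so the size is exactly $\alpha$.

Three lemmas prepare the power calculation.

**Lemma 3.** *Consider a homogeneous Poisson process or an i.i.d. Bernoulli sequence, observed over at most $2/\omega$ window lengths. Let the count in one window have mean $u$ and variance $\sigma^2\gg L^3$. Then w.h.p. no window count exceeds $u+(\sqrt{2L}+L^{-1/3})\sigma$.*

*Proof.* We use Bernstein's maximal inequality. If a centered count over an interval has variance $v$, its running maximum exceeds $y$ with probability at most $\exp\{-y^2/(2v+2y/3)\}$. The same holds for its negative.

Divide the observed range into $O(L^3/\omega)$ equal cells of at most $2L^{-3}$ window lengths, extending the process to the right if needed. Put $x=\sqrt{2L}+L^{-1/3}/2$, so that $x^3=o(\sigma)$. A window starting at a cell boundary has centered count above $x\sigma$ with probability at most
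$$e^{-x^2/2+o(1)}=O\big(\omega e^{-L^{1/6}/2}\big).$$
Sliding this window across a cell changes its centered count by two increments, each over at most one cell length. The probability that either increment ever exceeds $\sigma L^{-1/2}$ in absolute value is at most
$$4\exp\big(-c\min\{L^2,\sigma L^{-1/2}\}\big)=o(\omega^2).$$
A union bound completes the proof, because $2L^{-1/2}\le L^{-1/3}/2$ eventually. ∎

Attach independent uniform marks to the points of $Z$. Let $Y^{(s)}$ consist of the points with marks at most $s$, and realize $Y^*$ as the $N_1$ points with the smallest marks. Put $r=\omega^{-1/4}\sqrt{pq/n}$, so that
$$rn\omega=\omega^{1/4}\sqrt{\mu q},\qquad r/(pq)=\omega^{1/4}/\sqrt{\mu q}. \tag{5}$$

**Lemma 4.** *If $d_0>0$, then under $P_{f,I}$, w.h.p. $Y^{(p-r)}\subset Y^*\subset Y^{(p+r)}$.*

*Proof.* We have $\mu q=d^2/\varepsilon^2\to\infty$, so $r=o(pq)$. Given $Z$, the difference $N_1-|Y^{(p\pm r)}|$ has mean $Z(I)(p'-p)\mp r|Z|$ and variance $O(pq|Z|)$. In units of $\sqrt{npq}$, the first term of the mean is $O_P(d\sqrt\omega)=o_P(1)$, the second has size $\omega^{-1/4}(1+o_P(1))$, and the standard deviation is $O_P(1)$. Chebyshev's inequality gives the claim. ∎

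**Lemma 5.** *Assume that $f\equiv1$, or that $f\in\mathcal F_\beta$ and $n_1\omega^{2\beta+1}\le L^{-10}$. Put $\delta=1/(L\sqrt\mu)$. There is a constant $C$ such that under $P_{f,I}$, w.h.p. $\sup|\hat f_Z/f-1|\le C\delta$.*

*Proof.* We have $f\ge e^{-C_0}$. The count in a bin $B$ is Poisson with mean $(1+O(\varepsilon L^{-4}))\,n\int_Bf$, and $\varepsilon L^{-4}=o(\delta)$. This mean is at least $c\mu L^4$. By Bernstein's inequality, the count has relative error above $\delta$ with probability at most $2e^{-c'L^2}$. Thus w.h.p. every bin count equals $(1+O(\delta))\,n\int_Bf$, and the total equals $n(1+O(\delta))$.

Within a bin, $f$ is constant in the first case. In the second case it varies by a factor $1+O((\omega L^4)^\beta)=1+O(\delta)$. ∎

**Lemma 6.** *Consider any sequence $P_{f,I}$ satisfying (A) and the assumption of Lemma 5.*

*(i) If $d_0=\infty$, then $P(\widehat P\le\alpha)\ge\alpha+(1-\alpha)\Phi(t_0)-o(1)$.*

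*(ii) If $0<d_0<\infty$, put $\xi_n=\{Z(I)-EZ(I)\}/\sqrt{n\omega}$. Then $(\xi_n,\widehat P)$ converges in law to $(\xi,P_\infty)$, where*
$$P_\infty=\begin{cases}U,&t_0+\xi<0,\\ \Phi(-d_0-\chi),&t_0+\xi>0.\end{cases}$$
*Here $\xi$ and $\chi$ are standard normal, $U$ is uniform, and the three are independent.*

*Proof.* Change time by $F$, so that the baseline is uniform and $|I|=\omega$. A *window* is now a set $F(\widehat F_Z^{-1}(u,u+\omega])$. By Lemma 5, w.h.p. every window has length $\omega(1+O(\delta))$, and some window $W_0$ satisfies $|W_0\triangle I|=O(\delta\omega)$. We standardize a count $x$ as $(x-\mu)/\sqrt\mu$. The standardized value of $N_1\omega+\zeta\sqrt{N_1\omega}$ is $\hat\zeta=\zeta+O_P(\sqrt\omega)$.

*Step 1: windows disjoint from $I$.* Outside $I$, both $Y$ and $Y^{(p+r)}$ agree with homogeneous Poisson processes. By (5), their mean counts over a length $\omega(1+O(\delta))$ are $\mu+O(\sqrt\mu/L)$. Lemmas 3 and 4 show that w.h.p. all these windows have standardized $Y$-counts and $Y^*$-counts at most $\sqrt{2L}+2L^{-1/3}<\hat\zeta$.

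Let $S_I$ and $S_I^*$ be the largest standardized $Y$-count and $Y^*$-count among the windows that meet $I$. Then w.h.p. the standardized values of $T$ and $T^*$ are
$$\max(\hat\zeta,S_I)\qquad\text{and}\qquad\max(\hat\zeta,S_I^*). \tag{6}$$

*Step 2: windows that meet $I$.* These lie in a fixed interval of length $5\omega$. Put $\theta(W)=|W\cap I|/\omega$ and
$$A(W)=\frac{pZ(W)-\mu}{\sqrt\mu},\quad D(W)=\frac{Y(W)-pZ(W)}{\sqrt{\mu q}},\quad D^*(W)=\frac{Y^*(W)-pZ(W)}{\sqrt{\mu q}}.$$
Then $S_I=\max(A+\sqrt qD)$ and $S_I^*=\max(A+\sqrt qD^*)$. Define
$$\xi(W)=\frac{Z(W)-n(|W|+p\varepsilon|W\cap I|)}{\sqrt{n\omega}},\quad\chi(W)=D(W)-d\,\theta(W),\quad\chi^*(W)=\frac{Y^{(p)}(W)-pZ(W)}{\sqrt{\mu q}}.$$
Uniformly over the windows that meet $I$,
$$A=ph\,\theta+\sqrt p\,\xi+o_P(1),\qquad D=d\,\theta+\chi,\qquad D^*=\chi^*+o_P(1). \tag{7}$$
The first relation uses $\delta\sqrt\mu\to0$. The last follows from Lemma 4 and (5), because the expected number of points of $Y^{(p+r)}\setminus Y^{(p-r)}$ in the fixed interval is $O(\omega^{1/4}\sqrt{\mu q})$.

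Each of $\xi,\chi,\chi^*$ is a centered random signed measure with independent increments and variance at most $2|W|/\omega$. By Kolmogorov's maximal inequality, each is $O_P(1)$ uniformly over these windows. By the same inequality, its value at any random interval $W$ with $|W\triangle I|=o_P(\omega)$ differs from its value at $I$ by $o_P(1)$.

Also,
$$\chi(I)=\frac{Y(I)-p'Z(I)}{\sqrt{\mu q}}+d\left(\frac{Z(I)}{EZ(I)}-1\right),$$
and the last term is $O_P(\varepsilon)$. Since $\mu q\to\infty$, the binomial central limit theorem given $Z$ shows that $(\xi(I),\chi(I))$ tends to a pair of independent standard normal variables. It also shows that the law of $\chi^*(I)$ given the data tends to $N(0,1)$ in probability.

Let $\widehat W$ maximize $A$ among the windows that meet $I$, and put $\widehat A=A(\widehat W)$. By (7), any such window with $A(W)\ge A(W_0)-O_P(1)$ satisfies
$$ph\{1-\theta(W)\}=O_P(1). \tag{8}$$

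*Step 3: the case $d_0=\infty$.* If $q\le1/2$, then (8) gives $\theta(\widehat W)\to1$ in probability, so w.h.p. $D(\widehat W)\ge d/3$. If $q>1/2$, then $\widehat A\le h/2+O_P(1)$, whereas the window $W_0$ gives $S_I\ge h-O_P(1)$. In both cases, w.h.p.
$$S_I\ge\widehat A+\sqrt q\,d/3 .$$
On the other hand, $S_I^*\le\widehat A+\sqrt q\,O_P(1)$. Hence w.h.p. $S_I^*<S_I$.

An event of probability $o(1)$ has $P^*$-probability $o_P(1)$. By (6), therefore, $\widehat P=o_P(1)$ on $\{S_I>\hat\zeta\}$, and $\widehat P=U+o_P(1)$ on the complement. The window $W_0$ gives $S_I\ge\{Y(I)-\mu\}/\sqrt\mu+o_P(1)$, so $P(S_I>\hat\zeta)\ge\Phi(t_0)-o(1)$. This proves (i).

*Step 4: the case $0<d_0<\infty$.* Now $q\to0$ and $ph=h-o(1)$. Moreover, $\sqrt qD$ and $\sqrt qD^*$ are uniformly $o_P(1)$. By (8), the maximizers of $A$, of $A+\sqrt qD$ and of $A+\sqrt qD^*$ all satisfy $|W\triangle I|=o_P(\omega)$. If $W'$ maximizes $A+\sqrt qD$, then
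$$\widehat A+\sqrt qD(\widehat W)\le S_I\le\widehat A+\sqrt qD(W').$$
The analogous bounds hold for $S_I^*$. Consequently,
$$S_I=\widehat A+\sqrt q\,\{d+\chi(I)+o_P(1)\},\qquad S_I^*=\widehat A+\sqrt q\,\{\chi^*(I)+o_P(1)\}.$$
Using $W_0$ for a lower bound and $\theta\le1$ for an upper bound, we also obtain $\widehat A-\hat\zeta=t+\xi_n+o_P(1)$.

The limit of $t+\xi_n$ has no atom at zero. Outside an event of vanishing probability, (6) therefore leaves two possibilities.

- If $t+\xi_n<0$, then $T^*=T$.
- If $t+\xi_n>0$, then $(T^*-T)/\sqrt{\mu q}=\chi^*(I)-d-\chi(I)+o_P(1)$.

Substitution in (4) proves (ii). ∎

### 2.4 The power envelopes

The bounds and the construction combine into the main result.

**Theorem 1.** *Under (A),*
$$\begin{aligned}
\Pi_{\rm or}&=\alpha+(1-\alpha)\Phi(t)+o(1),\\
\Pi_{\rm rank}&=\alpha+(1-\alpha)\Phi(d-\sqrt{2L})+o(1),\\
\Pi_{\rm perm}&=\alpha+\Phi(t)\{\Phi(d-z_\alpha)-\alpha\}+o(1),\\
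\Pi_{\rm perm}\le\Pi_{\rm valid}&\le\alpha+\Phi(t)\psi(d)+o(1).
\end{aligned}$$
*In particular, suppose that $t$ has a finite limit.*

*(i) $\Pi_{\rm or}-\Pi_{\rm rank}\to0$ if and only if $n_0/(n_1\sqrt L)\to\infty$.*

*(ii) $\Pi_{\rm or}-\Pi_{\rm valid}\to0$ if and only if $n_0L/n_1\to\infty$. The same holds for $\Pi_{\rm perm}$.*

*Proof.* Lemma 2 supplies the upper bounds. For the lower bounds, take $f\equiv1$.

The oracle rejects if some interval of length $\omega$ contains more than $\mu+\zeta\sqrt\mu$ case points. This event has null probability $o(1)$ by Lemma 3, and probability at least $\Phi(t)-o(1)$ under each alternative. Spending the remaining level on an independent coin gives the stated power.

For permutation tests, use the pooled scan test. If $d_0>0$, Lemma 6 gives the required power along every sequence of intervals $I$. If $d_0=0$, the power is $\alpha+o(1)$ by (2), because the size under $Q_{1,I}$ is exactly $\alpha$.

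For rank tests, the constant test suffices if $d-\sqrt{2L}\to-\infty$. We may therefore assume that $q$ is bounded away from zero. Put $k=\lfloor n\omega\rfloor$. Let $S_k$ be the largest number of cases among $k$ consecutive pooled points, with $S_k=0$ if $|Z|<k$. Apply (4) to
$$T=\max\{S_k,\ kp+\zeta\sqrt{kpq}\}.$$
This gives a rank test. Since $kpq\sim\mu q\gg L^3$, Lemmas 3 and 4 and (5) show that w.h.p. $T^*=kp+\zeta\sqrt{kpq}$.

Given $Z$, choose $k$ consecutive points that contain, or are contained in, the set of points in $I$. We have $Z(I)=k(1+O_P(\varepsilon))$. The number of cases among the chosen points thus has conditional mean $kp+\sqrt{kpq}\,(d+o_P(1))$ and conditional variance $kpq(1+O(\varepsilon))$. By the central limit theorem, $S_k>kp+\zeta\sqrt{kpq}$ with probability at least $\Phi(d-\sqrt{2L})-o(1)$. The $p$-value is $o_P(1)$ on this event and $U+o_P(1)$ off it. This proves the rank formula.

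Finally, let $t$ have a finite limit. The rank and oracle envelopes merge exactly when $h-d=hp/(1+\sqrt q)\to0$. This is equivalent to $p\sqrt L\to0$, which gives (i). If $d\to\infty$, the permutation envelope merges with the oracle envelope. If $d$ is bounded along a subsequence, the inequality $\psi<1-\alpha$ leaves a gap for all valid tests. Since $d^2\sim2L/(1+n_1/n_0)$, this gives (ii). ∎

**Theorem 2.** *Assume (A).*

*(i) If $n_1\omega^{2\beta+1}\le L^{-10}$, the pooled scan test satisfies*
$$\inf_{f\in\mathcal F_\beta}\inf_IP_{f,I}(\widehat P\le\alpha)=\Pi_{\rm perm}+o(1).$$

*(ii) If $n_1\omega^{2\beta+1}\ge L^4$, then*
$$\sup_{\varphi\ \mathrm{valid}}\ \inf_{f\in\mathcal F_\beta}\inf_IE_{f,I}\varphi=\Pi_{\rm rank}+o(1).$$

*Proof.* Lemma 6 and (2) hold along arbitrary sequences of $f\in\mathcal F_\beta$ and $I$, which gives the lower bound in (i). The upper bound holds because the test is a permutation test. In (ii), the upper bound is Lemma 2(b). The lower bound holds because the worst-case power of a rank test over $I$ does not depend on $f$. ∎

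**Remark 1** (Comparison with the empirical transformation). Duwage and Wu assume $n_1\omega^2\to0$. Under this condition, Theorem 2(i) applies to every $\beta>1/2$, and so to the linear and exponential baselines in their simulations. When $n_0/n_1$ is fixed, a given power in $(\alpha,1)$ requires $h^2\sim2L$ for the pooled scan and $h^2\sim2L(1+n_1/n_0)$ for the best rank test. With equal samples and such baselines, the empirical transformation therefore needs asymptotically at least twice as many reads.

**Remark 2** (The two factors in the permutation envelope). When $d$ is bounded, the pooled sample reveals the cluster with probability about $\Phi(t)$. The labels then need only distinguish an amplification from a bump in the baseline at that one location, and they do so with probability about $\Phi(d-z_\alpha)$. The cost of searching over locations falls on the case sample alone.

**Remark 3** (Smooth null hypotheses). Requiring validity only for infinitely differentiable positive baselines, with no bound on their derivatives, changes nothing. These baselines are dense in $L^1$, and the total variation distance between Poisson laws is at most the $L^1$ distance between their intensities.

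### 2.5 Optimality of permutation calibration

A valid test may exceed level $\alpha$ for some pooled samples if it compensates on others. We show that this freedom increases the limiting power throughout the range $0<d_0<2z_\alpha$. The next lemma controls the compensation when the baseline has arbitrarily many bumps.

**Lemma 7.** *Let $M_1,\dots,M_k$ be independent, and let $N_+$ be the number of positive $M_i$. Let $b\ge1$. Let $G\le b$ be a bounded function that vanishes on $(-\infty,0]$ and satisfies $EG(M_i)\le1$ for all $i$. Define*
$$\Gamma=\begin{cases}\sum_iG(M_i),&N_+\le1,\\-4b^2,&N_+\ge2.\end{cases}$$
*Then $E\Gamma\le1$.*

*Proof.* Put $\pi_i=P(M_i>0)$, and let $\pi_1$ be the largest of these. We have $EG(M_i)\le\min(1,b\pi_i)$ and
$$E\Gamma=\Sigma-4b^2P(N_+\ge2),\qquad\Sigma=\sum_iEG(M_i)\prod_{j\ne i}(1-\pi_j).$$
If $\pi_1\ge1/(3b)$, then
$$\Sigma\le1+bP(M_i>0\text{ for some }i\ne1)\le1+\frac b{\pi_1}P(N_+\ge2)\le1+3b^2P(N_+\ge2).$$

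Otherwise, the odds $x_i=\pi_i/(1-\pi_i)$ are at most $1/(2b)$. With $x=\sum_ix_i$, we have $\Sigma\le bP(N_+=1)=bxP(N_+=0)$. This is at most one if $bx\le1$. If $bx>1$, then
$$P(N_+=2)=\tfrac12P(N_+=0)\Big(x^2-\sum_ix_i^2\Big)\ge\tfrac12P(N_+=1)\Big(x-\frac1{2b}\Big)\ge\frac{P(N_+=1)}{4b},$$
so $E\Gamma\le0$. ∎

**Theorem 3.** *Assume (A), and let $t\to t_0\in\mathbb R$ and $n_0L/n_1\to\gamma\in[0,\infty]$. If $\gamma=0$ or $\gamma\ge2z_\alpha^2$, then $\Pi_{\rm valid}-\Pi_{\rm perm}\to0$. If $0<\gamma<2z_\alpha^2$, then*
$$\liminf\,(\Pi_{\rm valid}-\Pi_{\rm perm})>0 .$$

*Proof.* Here $d_0=\sqrt{2\gamma}$, so the first statement follows from Theorem 1. Let $0<d_0<2z_\alpha$ and take $f\equiv1$. Put $B(u)=\Phi(d_0+\Phi^{-1}(u))$. Then
$$\kappa:=B'(\alpha)=\exp(d_0z_\alpha-d_0^2/2)>1 .$$

*Step 1: a step function.* Put $c=e^{1/2-t_0}$ and $H(s)=\Phi(s)-c\,\Phi(s-1)$. We have $H(-\infty)=0$ and $H'(s)=\Phi'(s)(1-e^{s-t_0})$. Hence $H$ is maximal at $t_0$, and $0<H(t_0)<1$. Choose $\eta_0\in(0,1)$ with $\kappa\eta_0<(\kappa-1)\Phi(-t_0)$, and define
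$$b=1/H(t_0),\qquad G(x)=(1-\eta_0)\,b\,\big(\mathbf 1\{x>0\}-c\,\mathbf 1\{x>1\}\big).$$
For standard normal $\xi$,
$$EG(s+\xi)\le1-\eta_0\quad\text{for all }s,\text{ with equality at }s=t_0. \tag{9}$$

*Step 2: block statistics.* Put
$$\ell=\lceil\log L\rceil,\qquad w=L^{-3/4},\qquad\eta=L^{-1/16},\qquad\bar\mu=(1-w)n\omega .$$
Cut the line into blocks of length $\ell\omega$ with a uniformly random offset. Intersect the blocks with $[0,1]$ and discard those shorter than $\omega$. Independently assign each point of $Z$ to a pilot process $Z'$ with probability $w$, and let $Z''=Z-Z'$.

In block $i$, let $J_i$ be the leftmost closed interval of length $\omega$ with the largest $Z'$-count. Obtain its core $C_i$ by removing a length $\eta\omega$ from each end. Call an interval $W$ of length $\omega$ *admissible* if it lies in the block and contains $C_i$. Set
$$e_i=\min\Big\{3\eta\bar\mu,\ \max_{W\text{ admissible}}Z''(W\setminus C_i)\Big\},\qquad M_i=\frac{Z''(C_i)+e_i-\bar\mu}{\sqrt{\bar\mu}}-\zeta .$$
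Form $\Gamma$ as in Lemma 7. With the $p$-value of the pooled scan test, reject when
$$\widehat P\le\alpha+\tau(\Gamma-1). \tag{10}$$
Since $\Gamma$ is bounded, the right side lies in $(0,1)$ for a small constant $\tau>0$.

*Step 3: validity.* Consider any null law, and condition on the offset and on $Z'$. The process $Z''$ is Poisson and independent of both. Thus the $M_i$ are independent, and $Z''(C_i)$ is a Poisson variable independent of $e_i$. Call its mean $u$.

Given $e_i$, the event $\{M_i>x\}$ is $\{Z''(C_i)>y+x\sqrt{\bar\mu}\}$, where
$$y=\bar\mu-e_i+\zeta\sqrt{\bar\mu}=\bar\mu(1+o(1))$$
uniformly in $e_i$. For $x\in\{0,1\}$, this event has probability $\Phi(s-x)+o(1)$ with $s=(u-y)/\sqrt{\bar\mu}$. The error is uniform in $u\ge0$: the central limit theorem covers bounded $s$, and monotonicity in $u$ covers the rest.

By (9), the conditional mean of $G(M_i)$ is at most $1-\eta_0+o(1)$, uniformly over blocks, conditioning values and null laws. From some index on, Lemma 7 therefore gives $E\Gamma\le1$ under every null law. Now $\Gamma$ does not use the labels, so $\widehat P$ is uniform given $\Gamma$. The size of (10) is then $\alpha+\tau(E\Gamma-1)\le\alpha$.

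*Step 4: power.* Consider any sequence $P_{1,I}$. With probability at least $1-1/\ell$, the interval $I$ lies in one block, say block $i$. By Lemma 3, w.h.p. $M_j\le0$ for all $j\ne i$. Kolmogorov's inequality gives, uniformly over intervals $W$ of length $\omega$ in block $i$,
$$\frac{Z'(W)-wn\omega}{\sqrt{wn\omega}}=\sqrt{wp}\,h\,\theta(W)+O_P(\sqrt\ell).$$
Since $\sqrt{wp}\,h\asymp L^{1/8}$, we get $1-\theta(J_i)=O_P(\sqrt\ell\,L^{-1/8})=o_P(\eta)$. Thus w.h.p. $I$ is admissible, and every admissible $W$ satisfies $|W\triangle I|\le4\eta\omega$.

Uniformly over admissible $W$, we have $Z''(W\setminus C_i)\le2\eta\bar\mu(1+\varepsilon)+O_P(\sqrt{\bar\mu})$. Since $\eta\sqrt{\bar\mu}\to\infty$, the cap in $e_i$ is w.h.p. inactive. Among admissible intervals, $I$ has the largest mean count. By Kolmogorov's inequality, their centered counts differ from that of $I$ by $o_P(\sqrt{\bar\mu})$. Therefore
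$$M_i=\sqrt{(1-w)p}\,h+\frac{Z''(I)-EZ''(I)}{\sqrt{\bar\mu}}-\zeta+o_P(1)=t_0+\xi_n+o_P(1),$$
where we used $wh\to0$ and $qh\to0$.

By Lemma 6(ii), $(\Gamma,\widehat P)$ converges in law to $(G(t_0+\xi),P_\infty)$. Given $\xi$, the variable $P_\infty$ is uniform if $t_0+\xi<0$ and has distribution function $B$ if $t_0+\xi>0$. The power of (10) thus converges, uniformly in $I$, to
$$\Pi(\tau)=\Phi(-t_0)(\alpha-\tau)+E\big[B\big(\alpha+\tau\{G(t_0+\xi)-1\}\big);\ t_0+\xi>0\big].$$
The value $\Pi(0)$ is the limit of $\Pi_{\rm perm}$. By the equality in (9),
$$\Pi'(0)=-\Phi(-t_0)+\kappa\{1-\eta_0-\Phi(t_0)\}=(\kappa-1)\Phi(-t_0)-\kappa\eta_0>0 .$$
A sufficiently small $\tau>0$ gives $\Pi(\tau)>\Pi(0)$. ∎

## 3 Numerical Results

Table 1 evaluates the limits in Theorem 1 for $\alpha=0.05$ and $t_0=0$. The oracle has limiting power $0.525$, and the threshold in Theorem 3 is $2z_\alpha^2\approx5.41$. The entries are values of the limiting formulas, not simulations. Convergence may be slow, because the error terms in the proofs involve powers of $L$.

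**Table 1.** Limiting power when $n_0L/n_1\to\gamma$.

| $\gamma$ | 0.5 | 2 | 4.5 | 5.41 | 8 |
|---|---|---|---|---|---|
| Best rank test | 0.050 | 0.050 | 0.050 | 0.050 | 0.050 |
| Best permutation test | 0.155 | 0.344 | 0.481 | 0.500 | 0.520 |
| Upper bound for all valid tests | 0.241 | 0.391 | 0.483 | 0.500 | 0.520 |

## 4 Summary and Discussion

At the oracle's detection boundary, the empirical time transformation cannot match the oracle unless the control sample is much larger than $n_1\sqrt{\log(1/\omega)}$. This loss comes from discarding the positions of the pooled reads, and no calibration can recover it. On smooth baselines, the pooled scan test reduces the required order by a factor $\log^{3/2}(1/\omega)$ and remains exact under every baseline. Theorem 1 shows that no further reduction is possible, even for tests tuned to the true baseline. Theorem 2 shows that some smoothness is needed for the gain when the baseline is unknown.

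The results concern a single multiplicative cluster whose baseline mass is known, with Poisson sample sizes and $n_1\omega\gg L^3$. Two narrower questions remain open. The smoothness conditions in Theorem 2 differ by a power of $L$. For $0<\gamma<2z_\alpha^2$, we have shown that the envelope of all valid tests lies strictly between the permutation and oracle envelopes, but we have not found its exact value.
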